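# The value of upper-level memory in a two-level Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-level Markov decision process (MDP) of Wan and Cao (2006), the upper level controls a mode without seeing the lower-level state. If the lower level is reset at every mode change and the sojourn times are uncontrollable, the upper level needs no memory. In this paper we keep the resets and the irreducibility of the mode process, let the sojourn times be controlled, and determine how much memory is then needed. We show that a randomized upper-level controller with $k$ memory states comes within $C/\sqrt{k}$ times the reward range of the best average reward attainable with unlimited memory. The constant $C$ is absolute: it does not depend on the numbers of states and actions, or on the rates of either level. The order $1/\sqrt{k}$ cannot be improved. We then obtain a polynomial-time additive approximation scheme that decomposes into lower-level MDPs and one upper-level problem. Already for two modes, no fully polynomial scheme exists unless P = NP, and it is undecidable whether memory helps at all.

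*Keywords:* Two-level systems; Markov decision processes; Time aggregation; Finite-state controllers; Phase-type distributions; Undecidability

## 1. Introduction

A two-level MDP has an upper-level state, the *mode*, and a lower-level state, the *setting*. Many treatments rely on a separation of the time scales of the two levels; see Chang, Fard, Marcus, and Shayman (2003). Wan and Cao (2006) avoid such a separation. Their upper level must act in the same way at all settings of a mode, and they solve the resulting coupled problem under two conditions. One is that a mode change resets the lower level. The other is that the upper level cannot influence how long a mode lasts.

The second condition excludes decisions such as when to replace a machine or to end a production run. Once these are allowed, the upper level has a useful piece of information that needs no communication with the lower level: the age of the current mode. Recording the age takes unboundedly many states, and the ages that matter depend on the time scales of the model. This raises the question of how much the upper level has to remember, and whether the answer can also be made free of time scales.

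General results on partially observed MDPs do not settle this question. Finite memory suffices for near-optimal average reward (Chatterjee, Saona, & Ziliotto, 2022). However, the amount has no computable bound, since approximating the value is undecidable (Madani, Hanks, & Condon, 2003). Approximation has been studied for ergodic unobservable models (Chatterjee, Lurie, Saona, & Ziliotto, 2024) and for revealing models (Asadi, Chatterjee, & Lurie, 2026), by constructions whose size depends on how quickly the state is forgotten or revealed. Avrachenkov, Piunovskiy, and Zhang (2026) give conditions under which restarting at a threshold age is optimal. Ghosh and Saha (2012) reduce the control of age-dependent transition rates to a semi-Markov decision problem, and we use a reduction of the same kind.

Our controllers are related to the replacement of a fixed time by an Erlang time (Carr, 1998; Bouchard, El Karoui, & Touzi, 2005) and to phase-type approximation (Younes & Simmons, 2004; Horváth, Horváth, Paolieri, Telek, & Vicario, 2025). Two features of our problem prevent us from simply fitting a phase-type distribution to an optimal sojourn time. First, a sojourn time may be spread over arbitrarily many time scales. Second, only the exit probabilities offered by the model can be used, and each action also affects the next mode, with consequences that are not bounded by the reward range. We therefore first construct a different, nearly optimal policy that tolerates errors in the age, and then aggregate its ages into phases.

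We obtain three results for irreducible two-level MDPs with resets. First, the worst-case loss from using $k$ memory states is of exact order $1/\sqrt{k}$. Thus $\Theta(\varepsilon^{-2})$ states are sufficient, and sometimes necessary, for accuracy $\varepsilon$ relative to the reward range. To our knowledge, no bound independent of the model was known. Second, for fixed $\varepsilon$ such a controller can be computed in polynomial time, even when the sojourn times are exponentially long. Third, the exact problem is undecidable, and a fully polynomial scheme would imply P = NP. These negative results start from known reductions for unobservable systems. What is new in them is that the upper level controls only the probability of leaving one mode.

## 2. The two-level MDP

There are $M\ge2$ modes, and mode $i$ has $N_i$ settings. All action sets are finite. A period spent at setting $j$ of mode $i$ earns $f_{(i,j)}$. Write $\mathrm{sp}(f)=\max f-\min f$.

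In each period the upper level takes an action $a\in\mathscr A_i$, and the next mode is $m$ with probability $r^a_{(i,m)}$, whatever the setting is. The lower level acts after the next mode has been drawn. If the mode is preserved, the lower-level action and the current setting determine the distribution of the next setting.

**Assumption 2.1.** The matrix $[r^{a_i}_{(i,m)}]$ is irreducible for every choice of actions $a_1,\dots,a_M$.

**Assumption 2.2.** $0<r^a_{(i,i)}<1$ for all $i$ and $a$.

Assumption 2.4 of Wan and Cao (2006) requires in addition that $r^a_{(i,i)}$ be independent of $a$. This is the requirement that we drop. Call $h(a)=1-r^a_{(i,i)}$ the *hazard* of $a$, and let $h_{\min}>0$ be the least hazard in the model. Functions of actions are extended linearly to mixed actions.

**Assumption 2.3.** On entry into mode $m$, the lower level selects the distribution of the initial setting from a finite set $\Theta_m$ that depends only on $m$.

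This is the reset condition, Assumption 2.5 of Wan and Cao (2006). We do not need their assumption that the setting transition matrices are irreducible, but all our examples satisfy it.

A policy is *admissible* if the upper level uses only the history of the modes and its own random numbers. The lower level may use the entire history of both levels. Let $\eta^*$ be the supremum over admissible policies of the long-run average reward, defined as the upper limit of the expected averages.

A *$k$-state policy* is an admissible policy whose upper level has a memory variable with $k$ values. The distribution of its action is a fixed function of the mode and the memory. The distribution of its next memory value is a fixed function of these, the action, and the next mode. Let $\eta_k$ be the supremum over $k$-state policies. In particular, $\eta_1$ is the value for randomized stationary upper-level policies.

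A *clock* for a mode consists of phases $1,\dots,k$, mixed actions $\alpha_1,\dots,\alpha_k$, and probabilities $p_1,\dots,p_k$ with $p_k=0$. Every sojourn starts in phase 1. In phase $j$ the upper level uses $\alpha_j$, and if the mode is preserved it advances to phase $j+1$ with probability $p_j$. A *$k$-phase policy* has a clock with at most $k$ phases for each mode, and its lower level uses only the mode, the phase, and the setting. It is a $k$-state policy. Our results are the following.

**Theorem 2.4.** *Suppose that Assumptions 2.1–2.3 hold. For every $k\ge1$ there is a $k$-phase policy with average reward at least*
$$\eta^*-C\,\mathrm{sp}(f)/\sqrt{k},$$
*where $C$ is an absolute constant.*

The proof gives $C=10^5$; we have not tried to make it small.

**Theorem 2.5.** *For every $k\ge1$ there is a model satisfying Assumptions 2.1–2.3, with two modes, no lower-level decisions, and $\mathrm{sp}(f)=1$, in which $\eta_k\le\eta^*-1/(20\sqrt{k})$.*

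**Theorem 2.6.** *Suppose that Assumptions 2.1–2.3 hold and that the model has rational data of binary length $L$. For rational $0<\varepsilon\le1$, a policy with $O(\varepsilon^{-2})$ phases and average reward at least $\eta^*-\varepsilon\,\mathrm{sp}(f)$ can be computed, together with its average reward, in time $(L/\varepsilon)^{O(1/\varepsilon^2)}$.*

**Theorem 2.7.** *Consider rational models satisfying Assumptions 2.1–2.3 with two modes, where the first mode has two upper-level actions and the second has one action and one setting.*

*(a) It is undecidable whether $\eta^*>0$, and also whether $\eta^*>\eta_1$.*

*(b) Unless P = NP, $\eta^*$ cannot be approximated within $\varepsilon\,\mathrm{sp}(f)$ in time polynomial in $L$ and $1/\varepsilon$.*

Except in Section 6.2, we rescale the rewards so that $0\le f\le1$.

## 3. The decomposition by time aggregation

### 3.1. The upper-level problem

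We aggregate rewards over sojourns, as in Cao, Ren, Bhatnagar, Fu, and Marcus (2002) and Wan and Cao (2006). The first period of a sojourn has age 0. A *plan* for mode $i$ consists of upper-level actions $a_0,a_1,\dots$, an element of $\Theta_i$, and a deterministic lower-level rule that depends on the age and the setting.

Under a plan, the sojourn reaches age $t$ with probability $D_t=\prod_{s<t}(1-h(a_s))$. Let $u_t\in[0,1]$ be the expected reward at age $t$, given that this age is reached. It depends only on the lower-level part of the plan. The expected reward, the expected length, and the exit probabilities of the sojourn are
$$R=\sum_tD_tu_t,\qquad W=\sum_tD_t,\qquad P_m=\sum_tD_tr^{a_t}_{(i,m)}\quad(m\ne i).$$

Choose one plan for each mode. Since $P_m\ge r^{a_0}_{(i,m)}$, the chain of successive modes is irreducible. If $\rho$ is its stationary distribution, the average reward is $\sum_i\rho_iR_i/\sum_i\rho_iW_i$. The plans form a compact set in the product topology, and this ratio is continuous because $D_t\le(1-h_{\min})^t$.

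Let $\eta$ be the maximum of the ratio. For a maximizing choice of plans, let $g$ solve the Poisson equation
$$g_i=R_i-\eta W_i+\sum_{m\ne i}P_{i,m}g_m .$$
For any way of controlling one sojourn of mode $i$, put
$$J_i=R-\eta W+\sum_{m\ne i}P_m(g_m-g_i).$$
A policy made of plans or clocks, with average reward $\eta'$ and embedded stationary distribution $\rho'$, satisfies
$$\eta'-\eta=\frac{\sum_i\rho'_iJ_i}{\sum_i\rho'_iW_i}.\tag{1}$$

**Lemma 3.1.** *Every plan has $J_i\le0$, the maximizing plans have $J_i=0$, and $\eta=\eta^*$.*

*Proof.* The second claim is the Poisson equation. If some plan had $J_i>0$, substituting it in mode $i$ would raise the average reward by (1).

Now take any admissible policy. Condition on the upper level's random numbers and on the history up to the drawing of a new mode. The upper-level actions during the coming sojourn then form a fixed sequence. Against it, the lower level faces an MDP with time-varying discount factors at most $1-h_{\min}$, in which a deterministic Markov rule is optimal. So the conditional value of $J_i$ is at most zero.

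Sum over the sojourns that begin by time $t$. The potentials $g$ telescope. The first sojourn, and the part of the last one after time $t$, have bounded expected lengths. Hence the expected reward up to time $t$ is at most $\eta t+O(1)$. ∎

### 3.2. The problem of one mode

Fix a mode $i$, and let $(u_t)$ come from its maximizing plan. Define
$$\gamma(a)=\eta^*-\sum_{m\neq i}r^a_{(i,m)}(g_m-g_i),\qquad c(h)=\min\{\gamma(\alpha):\alpha\text{ mixed},\ h(\alpha)=h\}.$$
The function $c$ is convex and piecewise linear on a closed subinterval of $(0,1)$, and its breakpoints are hazards of pure actions. It is nonnegative. Indeed, repeating a mixed action $\alpha$ is a mixture of plans, so Lemma 3.1 gives $\sum_t(1-h(\alpha))^t(u_t-\gamma(\alpha))\le0$.

Keep the lower-level part of the maximizing plan, and implement each hazard by a mixed action that attains $c$. If $T$ is the length of the sojourn, then $W=ET$ and $J_i$ equals
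$$J=E\sum_{t<T}\bigl[u_t-c(\text{hazard used at age }t)\bigr].\tag{2}$$
The hazards of the maximizing plan give $J\ge0$.

If all actions of a mode have the same hazard, one phase therefore gives $J\ge0$. By (1), memory is useless under the assumptions of Wan and Cao (2006). For the general case we need the following result, proved in Section 4.

**Proposition 3.2.** *Let $0\le u_t\le1$, and let $c$ be convex and piecewise linear on a closed subinterval of $(0,1)$. Suppose that some sequence of hazards gives $J\ge0$ in (2). Then, for every $k$, some clock with at most $k$ phases gives $J\ge-CW/\sqrt{k}$, where $C=10^5$.*

*Proof of Theorem 2.4.* Apply Proposition 3.2 in every mode. With the clock fixed, maximizing $R$ is a transient MDP whose states are the pairs (phase, setting). Replace the age-dependent lower-level rule by a stationary optimal rule for this MDP. This does not decrease $R$ and leaves $W$ and $P$ unchanged. The theorem follows from (1). ∎

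## 4. The construction of a clock

### 4.1. The loss of a hazard

Let $V_t$ be the supremum of (2) over hazard sequences for a sojourn started at age $t$. These numbers are bounded, and $V_0\ge0$. Put
$$G(x)=\min_h\{c(h)+hx\}.$$
This function is concave and strictly increasing, and it maps $\mathbb R$ onto $\mathbb R$. The optimality equation reads
$$V_t=u_t+V_{t+1}-G(V_{t+1}).$$
If $u$ were identically 0 or identically 1, the value would be $G^{-1}(0)$ or $G^{-1}(1)$, respectively. The value is monotone in $u$, so
$$0\le G(V_t)\le1,\qquad|V_{t+1}-V_t|\le1.\tag{3}$$

Let $\bar x=G^{-1}(1)$, and let the hazard $b$ attain the minimum in $G(\bar x)$. For $h<b$ and $x\le\bar x$ we have $c(h)+hx\ge c(b)+bx$. Deleting the hazards below $b$ therefore leaves $G$ unchanged on $(-\infty,\bar x]$, which contains every $V_t$. We delete them and redefine $G$ accordingly. With $x_t=V_{t+1}$, we have
$$G(x_t+v)\le G(\bar x+v)\le1+bv\qquad(v\ge0).\tag{4}$$

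Define the *loss* $\ell(x,h)=c(h)+hx-G(x)\ge0$. The optimality equation becomes
$$u_t-c(h)=V_t-(1-h)V_{t+1}-\ell(x_t,h).\tag{5}$$
For $y>0$, consider the chord slopes
$$H^-(x,y)=y\,[G(x+1/y)-G(x)],\qquad H^+(x,y)=y\,[G(x)-G(x-1/y)].$$
Both are available hazards, and $H^-\le H^+$.

**Lemma 4.1.** *If $H^-(x,y)\le h\le H^+(x,y)$ and $|x'-x|\le1/y$, then $\ell(x',h)\le2(H^+-H^-)/y$.*

*Proof.* Put $v=1/y$ and $\varphi=H^+-H^-$. The differences
$$\ell(x+v,h)-\ell(x,h)=(h-H^-)v,\qquad\ell(x-v,h)-\ell(x,h)=(H^+-h)v$$
both lie in $[0,\varphi v]$. The convex function $\ell(\cdot,h)$ thus attains its minimum at some $z\in[x-v,x+v]$. This minimum is zero, because $c$ has a subgradient at $h$.

If $z\ge x$, concavity gives $G(z)-G(x)\le H^+(z-x)$, so
$$\ell(x,h)=G(z)-G(x)-h(z-x)\le\varphi v .$$
If $z\le x$, the same bound follows from $G(x)-G(z)\ge H^-(x-z)$. Hence $\ell(x\pm v,h)\le2\varphi v$, and convexity completes the proof. ∎

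### 4.2. A hazard sequence that tolerates timing errors

The width $H^+-H^-$ has two roles. It bounds the loss caused by an error of $1/y$ in the age, and it measures our freedom in choosing the hazard. We use this freedom to concentrate the time of a sojourn on a range of ages over which the widths have a bounded sum.

From here to the end of Section 4, $D_t$ is an unnormalized survival sequence: age $t$ is reached with probability $D_t/D_0$.

Fix a real number $n\ge1$. Given $y_0>0$, define recursively
$$H_t^\pm=H^\pm(x_t,y_t),\qquad\varphi_t=H_t^+-H_t^-,\qquad y_{t+1}=y_t\Bigl(1-\frac{H_t^-+H_t^+}{2}\Bigr).\tag{6}$$
Then $0<y_{t+1}\le(1-b)y_t$ and $0\le\varphi_t\le1$. Put
$$\Phi_t=\sum_{s<t}\varphi_s,\qquad Z(y_0)=\sup_{\tau\in\{0,1,\dots\}}\ \sum_ty_te^{-|\Phi_t-\Phi_\tau|/4}.$$

Restricting $t$ and $\tau$ to $\{0,\dots,N\}$ gives a continuous function of $y_0$ that differs from $Z$ by at most $y_0(1-b)^{N+1}/b$. So $Z$ is continuous. Also $y_0\le Z(y_0)\le y_0/b$. We may therefore choose $y_0$ with $Z(y_0)=n$, and then $\tau$ for which the sum is at least $n/2$. Set
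$$D_t=y_te^{-|\Phi_t-\Phi_\tau|/4},\qquad h_t=1-D_{t+1}/D_t,\qquad\lambda_t=2\varphi_t/y_t .$$

**Lemma 4.2.** *Every $h_t$ is an available hazard. Moreover,*
$$\sum_tD_t\ge n/2,\qquad\sum_tD_t\lambda_t\le21,\tag{7}$$
*and, for all ages $s$ and $\nu$,*
$$\ell(x_\nu,h_s)\le\lambda_s\quad\text{whenever }|\nu-s|\le1/y_s.\tag{8}$$

*Proof.* We have $1-h_t=(y_{t+1}/y_t)e^{\pm\varphi_t/4}$. So $h_t$ differs from the midpoint of $[H_t^-,H_t^+]$ by at most $e^{\varphi_t/4}-1\le\varphi_t/2$, and it lies in that interval. Lemma 4.1 and (3) give (8).

The first part of (7) holds by the choice of $\tau$. Since $\varphi_t=\Phi_{t+1}-\Phi_t\le1$,
$$\sum_tD_t\lambda_t=2\sum_t\varphi_te^{-|\Phi_t-\Phi_\tau|/4}\le2e^{1/4}\int_{-\infty}^\infty e^{-|z|/4}\,dz<21.\qquad∎$$

### 4.3. The aggregation of ages into phases

Partition the ages into finitely many intervals $I_j=[t_j,t_{j+1})$, with $t_1=0$ and the last interval infinite. Put
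$$L_j=|I_j|,\qquad w_j=\sum_{s\in I_j}D_s,\qquad\omega_j=\min\{1,\ y_{t_j}(L_j-1)\}.$$

**Lemma 4.3.** *There is a clock with one phase for each interval such that*
$$D_0W=\sum_tD_t,\qquad D_0J\ge-21-12\sum_j\omega_jw_j .$$

*Proof.* We use the usual flow-preserving aggregation of a Markov chain. In each period of phase $j$, draw a fresh sample $s\in I_j$ with probability $D_s/w_j$ and use the hazard $h_s$. Advance to the next phase if the mode is preserved and $s=t_{j+1}-1$.

Using the mean hazard in each phase gives a clock with the same law of phases and sojourn length. By convexity of $c$, its value of $J$ is no smaller. It is therefore enough to analyze the sampled version.

In a period of phase $j$, the probability of advancing is $D_{t_{j+1}}/w_j$, and that of leaving the mode is $(D_{t_j}-D_{t_{j+1}})/w_j$, where $D_\infty=0$. Thus phase $j$ is reached with probability $D_{t_j}/D_0$, and the expected number of periods with sample $s$ is $D_s/D_0$. This proves the formula for $W$.

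Define the *progress* $B$ of a period in phase $j$ by
$$B=\begin{cases}0&\text{if the phase continues},\\ L_j&\text{if the phase advances},\\ s-t_j+1&\text{if the sojourn ends with sample }s.\end{cases}$$
Then $P(B>r)=D_{t_j+r}/w_j$ for $0\le r<L_j$, and $B\le L_j$. Consequently,
$$EB=1,\qquad E(1-B)^2\le L_j-1,\qquad E|1-B|\le2.\tag{9}$$

*A virtual age.* For the analysis only, we keep an integer $\nu$ that starts at 0 and increases by one after each period. At the start of a period in phase $j$, if $|\nu-t_j|>1/(2y_{t_j})$, we correct $\nu$ to $t_j$. Let $K$ be the sum of the absolute sizes of the corrections. Let $\nu_t$ be the corrected virtual age, and $s_t$ the sample, at true age $t$.

The function $U(t)=\sum_{s<t}u_s$ is nondecreasing and 1-Lipschitz. Let $\nu_{\rm end}$ be the final virtual age, and split $K=K^++K^-$ into forward and backward corrections. Then
$$U(\nu_{\rm end})\ge\sum_{t<T}u_{\nu_t}-K^-,\qquad\nu_{\rm end}\le T+K^+ .$$
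Hence $\sum_{t<T}u_t\ge\sum_{t<T}u_{\nu_t}-K$.

Now apply (5) at age $\nu_t$ with hazard $h_{s_t}$. The terms in $V$ telescope in expectation, except at corrections, which contribute at most $EK$ in absolute value by (3). Since $V_0\ge0$,
$$J\ge-2EK-E\sum_{t<T}\ell(x_{\nu_t},h_{s_t}).\tag{10}$$

*The losses.* Consider a period in phase $j$, with virtual age $\nu$ and sample $s$. If $\omega_j\le1/2$, then
$$|\nu-s|\le\frac1{2y_{t_j}}+L_j-1\le\frac1{y_{t_j}}\le\frac1{y_s},$$
and the loss is at most $\lambda_s$ by (8).

If $\omega_j>1/2$, apply (8) to the age $\nu+s-t_j$ instead. By (3), the loss at $\nu$ is at most $\lambda_s+h_s(s-t_j)+1$. The mean of $h_s(s-t_j)$ over the sample is at most $EB=1$. So the last two terms add at most $2\le4\omega_j$ per period on average. With (7), we obtain
$$D_0\,E\sum_{t<T}\ell(x_{\nu_t},h_{s_t})\le21+4\sum_j\omega_jw_j.\tag{11}$$

*The corrections.* We penalize the offset $\xi=\nu-t_j$, in the spirit of the doubling of variables of Crandall and Lions (1984). Let
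$$F_j(\xi)=\min_z\{y_{t_j}z^2+|\xi-z|\}.$$
This equals $y_{t_j}\xi^2$ for $|\xi|\le1/(2y_{t_j})$, and $|\xi|-1/(4y_{t_j})$ otherwise. It is 1-Lipschitz, its derivative is $2y_{t_j}$-Lipschitz, and $F_{j+1}\le F_j$. Take the penalty to be $F_j(\xi)$ in phase $j$, and zero after the sojourn ends.

A correction lowers the penalty by at least half the size of the correction. After a period that starts with corrected offset $\xi$, the penalty is at most $F_j(\xi+1-B)$ in each of the three cases defining $B$. By (9),
$$EF_j(\xi+1-B)-F_j(\xi)\le\min\{y_{t_j}(L_j-1),\,2\}\le2\omega_j .$$
The penalty starts at zero and is nonnegative, so $D_0\,EK\le4\sum_j\omega_jw_j$. Substituting this and (11) into (10) proves the lemma. ∎

### 4.4. The choice of the phases

**Lemma 4.4.** *There is a partition into at most $121n^2$ intervals with $\sum_j\omega_jw_j\le226$.*

*Proof.* Let $t^*$ be the first age with $y_t\le b$. Then $\sum_{t\ge t^*}D_t\le y_{t^*}/b\le1$. For $t<t^*$, (3) and (4) give $H_t^-\le y_t+b\le2y_t$. Hence, by (6),
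$$y_{t+1}/y_t\ge1-2y_t-\varphi_t/2\qquad(t<t^*).\tag{12}$$

For each integer $d$, define the cell and the resolution
$$\mathscr C_d=\{t<t^*:\ d\le\Phi_t-\Phi_\tau<d+1\},\qquad\kappa_d=e^{|d|/8}/n .$$
Each cell is an interval, possibly empty. Using a point of the cell as the center in the definition of $Z$, we find
$$\sum_{t\in\mathscr C_d}y_t\le e^{1/4}n,\qquad\sum_{t\in\mathscr C_d}D_t\le e^{1/2}ne^{-|d|/4}.\tag{13}$$

Call a cell *central* if $\kappa_d\le1/8$. The union of the central cells is an interval. Its complement consists of at most two intervals, and we put these in the partition.

Split each central cell from left to right. An interval that starts at $t$ receives $1+\lfloor\kappa_d/y_t\rfloor$ ages, except that the last interval is cut off at the end of the cell. Each of these intervals has $\omega_j\le\kappa_d$. For $s$ in the interval that starts at $t$, (12) gives
$$y_s/y_t\ge1-2\kappa_d-(\Phi_s-\Phi_t)/2\ge1/4 .$$
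So every interval that is not cut off has $\sum y_s\ge\kappa_d/4$. By (13), the number of intervals in the cell is at most
$$1+4e^{1/4}n/\kappa_d\le7n^2e^{-|d|/8}.$$
Since $\sum_de^{-|d|/8}<17$, there are at most $2+119n^2\le121n^2$ intervals in all.

A cell that is not central has $1<8\kappa_d$. Therefore
$$\sum_j\omega_jw_j\le1+\sum_d8\kappa_d\sum_{t\in\mathscr C_d}D_t\le1+8e^{1/2}\cdot17<226.\qquad∎$$

*Proof of Proposition 3.2.* For $k\ge121$, take $n=\sqrt{k}/11$. Lemmas 4.2–4.4 give a clock with at most $k$ phases such that $D_0J\ge-2733$ and $D_0W\ge\sqrt{k}/22$. Thus $J\ge-10^5W/\sqrt{k}$.

For $k<121$, note that $\min c=G(0)\le G(V_0)\le1$. A single phase whose hazard minimizes $c$ has $J\ge-W$, which is enough. ∎

## 5. The necessity of memory

### 5.1. The lower bound

We use the following theorem of O'Cinneide (1991). *If $T'$ is the absorption time of a continuous-time Markov chain with $k$ transient states, and $\mathcal E_k$ is Erlang of order $k$ with mean 1, then $E\psi(T')\ge E\psi((ET')\,\mathcal E_k)$ for every convex function $\psi$.*

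*Proof of Theorem 2.5.* Let $\tau$ be a large integer. Mode 1 has $\tau^2$ settings, which are visited cyclically, starting from the first on entry. The first $\tau$ settings earn 1 and the others earn 0. The two upper-level actions have hazards $\tau^{-2}$ and $1-\tau^{-2}$. Mode 2 has one setting, reward 0, and hazard $1/\tau$.

Using the small hazard at ages $0,\dots,\tau-2$, and the large one afterwards, shows that $\eta^*\ge1/2-O(1/\tau)$.

Under a $k$-state policy, the pair (mode, memory) is a finite Markov chain. It suffices to bound the average reward in each recurrent class. Let $T$ be the length of a sojourn in mode 1 whose initial memory has the stationary distribution at entries in that class. Then $T$ is the absorption time of a discrete-time chain with $k$ transient states. The sojourn earns at most $\min(T,\tau)+T/\tau$, so the average reward is at most
$$\frac{E\min(T,\tau)}{ET+\tau}+\frac1\tau=\frac12-\frac{E|T-\tau|}{2(ET+\tau)}+\frac1\tau.\tag{14}$$

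Replace each period by an independent exponential time of mean 1. This gives a continuous absorption time $T'$ with $ET'=ET$ and
$$E|T'-T|\le\sqrt{ET}\le\frac{ET+\tau}{2\sqrt\tau}.$$
Put $\mu=ET/\tau$ and $A=E|\mu\mathcal E_k-1|$. By O'Cinneide's theorem, $E|T'-\tau|\ge\tau A$.

The density of $\mathcal E_k$ is at most $\sqrt{k}$; for $k\ge2$, Stirling's formula bounds it by $k/\sqrt{2\pi(k-1)}$. It follows that $A\ge\mu/(4\sqrt{k})$. Also $A\ge1-\mu$. Hence
$$1+\mu=(1-\mu)+2\mu\le9\sqrt{k}\,A .$$
So (14) is at most $1/2-1/(18\sqrt{k})+O(\tau^{-1/2})$, uniformly over the policies. Taking $\tau$ large proves the theorem. ∎

### 5.2. A numerical example

In the same model, consider a clock whose first $k-1$ phases use the small hazard and advance with probability $k/\tau$. Its last phase mixes the two actions to obtain the hazard $k/\tau$. As $\tau\to\infty$, $T/\tau$ converges in distribution to $\mathcal E_k$ and $\eta^*$ tends to $1/2$. The average reward of the clock tends to
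$$\tfrac12E\min(\mathcal E_k,1)=\tfrac12\bigl(1-k^ke^{-k}/k!\bigr).$$
Table 1 shows that the square-root law is visible for small $k$.

*Table 1. Limiting performance of these clocks.*

| Phases $k$ | 1 | 2 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| Average reward | 0.316 | 0.365 | 0.402 | 0.450 | 0.475 |
| $\sqrt{k}\times$ loss | 0.184 | 0.191 | 0.195 | 0.198 | 0.199 |

## 6. The computation of policies

### 6.1. The approximation algorithm

The construction in Section 4 uses $\eta^*$ and $g$, which are not known in advance. Since the number of phases is bounded, we can search over a grid of clocks instead.

Put $k=\lceil(2C/\varepsilon)^2\rceil$ and $\delta=\varepsilon/(C'k)$, where $C'$ is a sufficiently large absolute integer constant. The *hazard grid* of a mode consists of the hazards of its pure actions, together with all intermediate hazards whose odds $h/(1-h)$ are integer powers of $1+\delta$. The *advance grid* consists of 0 and the integer powers of $1+\delta$ in $[\delta h_{\min}^2/2,\,1]$.

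**Algorithm 1** (*Time aggregation with clocks*).

1. For each mode, list all clocks with at most $k$ phases whose hazards and advance probabilities lie on the grids. In each phase, allow only the extreme points of the set of mixed actions with the chosen hazard.
2. For each listed clock, compute $W$ and $P$. Find the largest $R$ by solving the lower-level transient MDP on at most $kN_i$ states and choosing the best initial distribution.
3. Solve the average-reward semi-Markov decision problem on $M$ states whose actions are these triples $(R,W,P)$. Return the selected clocks, their lower-level rules, and the average reward.

*Proof of Theorem 2.6.* The grids have size and bit length polynomial in $L$ and $1/\varepsilon$. For each hazard there are at most $|\mathscr A_i|^2$ extreme mixed actions. So there are $(L/\varepsilon)^{O(k)}$ clocks. The problem in Step 3 is irreducible under every policy. Steps 2 and 3 are solved by linear programming (Puterman, 1994), which gives the running time.

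By (1), it remains to find in each mode a listed clock with $J\ge-\varepsilon W$. Start from a clock with $J\ge-\varepsilon W/2$, given by Proposition 3.2. Write $J=R-\Gamma$, where $R=EU(T)$ and $\Gamma$ is the expected sum of the costs $c$. Then $0\le\Gamma\le2W$.

At the first phase with $p_j<\delta h_{\min}^2$, set $p_j=0$ and delete the later phases. The old and new clocks can be coupled so that they differ with probability at most $p_j/h_{\min}$. After they differ, each has expected remaining length at most $1/h_{\min}$. Thus $R$ and $W$ change by at most $\delta\le\delta W$. The expected time in phase $j$ grows by a factor of at most $1+\delta$. Since $c\ge0$, the same bound holds for $\Gamma$.

Next, round the remaining positive $p_j$ down to the advance grid. Move each hazard to an adjacent grid point at which $c$ is no larger. This is possible because $c$ is affine between adjacent grid points. The probabilities of exiting and of advancing in one period change by factors between $(1+\delta)^{-2}$ and $(1+\delta)^2$. Hence the probability of reaching a given phase, the probability of ending in it, and its mean duration all change by factors $1+O(k\delta)$. In particular, $W$ changes by $O(k\delta)W$, and $\Gamma$ increases by at most $O(k\delta)W$.

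Given the last phase, $T$ is a sum of independent geometric durations. Couple the old and new durations monotonically. Since $U$ is 1-Lipschitz and $0\le U(T)\le T$, the reward $R$ also changes by $O(k\delta)W$.

For $C'$ large enough, the rounded clock therefore has $J\ge-\varepsilon W$. The minimum defining $c$ is attained at an extreme point, so the clock can be implemented by listed actions. Step 2 can only increase its reward. ∎

### 6.2. The limits of computation

The upper level cannot act on the settings. We can nevertheless make the lower level act on its behalf, by letting the lower level bet on the preservation of the mode.

A *blind system* consists of a finite set $Q$, an initial distribution $\mu$, stochastic matrices $P_0$ and $P_1$, and rewards $\psi:Q\to[-1,1]$, with rational data. For a binary sequence $\mathbf a=(a_0,a_1,\dots)$, put
$$\psi_t(\mathbf a)=\mu P_{a_0}\cdots P_{a_{t-1}}\psi .$$

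**Lemma 6.1.** *Given a blind system and a rational $0<\delta\le1/4$, one can construct in polynomial time a model as in Theorem 2.7 with $\mathrm{sp}(f)=O(\delta^{-2})$ and*
$$\eta^*=\max_{\mathbf a}\frac{\sum_tD_t(1-\delta)^{t+1}\psi_t(\mathbf a)}{2+\sum_tD_t},\tag{15}$$
*where $D_t=\prod_{s<t}\zeta_{a_s}$, $\zeta_0=1-2\delta$, and $\zeta_1=1-\delta$. For each $\mathbf a$, the ratio is the best average reward when the upper level uses $\mathbf a$ in every sojourn of mode 1.*

*Proof.* Mode 2 has reward 0 and hazard $1/2$. In mode 1, action $a\in\{0,1\}$ preserves the mode with probability $\zeta_a$. The settings of mode 1 are the tuples $(q,\sigma,\beta,\beta')$, where $q\in Q$, $\sigma=\pm1$, and the bits $\beta$ and $\beta'$ are the current and the previous bet.

A lower-level action is a new bet $\beta''$. With probability $1-\delta$, the next setting is $(q',\sigma,\beta'',\beta)$, where $q'$ has distribution $P_\beta(q,\cdot)$. With probability $\delta$, it is uniform over all settings.

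On entry, the lower level also chooses a bet. With probability $1-\delta$, the initial setting has this bet, $q$ drawn from $\mu$, $\sigma=1$, and $\beta'$ uniform. Otherwise it is uniform over all settings. With $\Lambda=2/\delta^2$, the reward is
$$f=\sigma\psi(q)+\Lambda\Bigl[\frac{2\beta'-1}{1-\delta}-(2\beta-1)\zeta_\beta+\frac{\delta^2}{2}\Bigr].$$

Fix $\mathbf a$, and take expectations at age $t$ conditionally on reaching it. Under every lower-level rule,
$$E(2\beta'_0-1)=0,\qquad E(2\beta'_{t+1}-1)=(1-\delta)E(2\beta_t-1).$$
Also $(2\beta-1)(\zeta_a-\zeta_\beta)=-\delta\,\mathbf 1\{\beta\ne a\}$. Shifting the terms in $\beta'$ back by one period gives
$$R=\sum_tD_t\,E\bigl[\sigma_t\psi(q_t)-\Lambda\delta\bigl(\mathbf 1\{\beta_t\ne a_t\}-\delta/2\bigr)\bigr].\tag{16}$$

Consider the rule that always bets $a_t$ for age $t$, and a single deviation from it. The deviation has no effect if the setting is then drawn uniformly. Otherwise it costs $D_t\Lambda\delta=2D_t/\delta$ in (16). It leaves the later penalties unchanged, and it gains at most $2\sum_{s\ge t}D_s\le2D_t/\delta$ from the terms in $\psi$. No single deviation is profitable, so the rule satisfies the optimality equations for (16) and is optimal.

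Under this rule $P(\beta_t\ne a_t)=\delta/2$. After any uniform draw, $\sigma$ is symmetric and independent of $q$. Hence $E[\sigma_t\psi(q_t)]=(1-\delta)^{t+1}\psi_t(\mathbf a)$. Lemma 3.1 now gives (15). ∎

*Proof of Theorem 2.7.* (a) Given a rational probabilistic automaton with two letters and a rational $\lambda\in(0,1)$, it is undecidable whether some word is accepted with probability greater than $\lambda$ (Blondel & Canterini, 2003).

Build a blind system that reads the blocks 00 and 01 as the two letters, and a 1 at the start of a block as the end of the word. At the end of the word it pays $1-\lambda$ for acceptance and $-\lambda$ for rejection, and is then absorbed. All other rewards are zero. For each $\mathbf a$, at most one $\psi_t(\mathbf a)$ is nonzero, and it equals the acceptance probability of the encoded word minus $\lambda$. By (15) with $\delta=1/4$, we have $\eta^*>0$ exactly when the required word exists.

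In these models $\eta_1\ge0$, as the constant action 0 shows. Whether $\eta_1>0$ is decidable. Indeed, against a stationary upper level only the finitely many deterministic stationary lower-level rules need be considered, so the question is a sentence in the first-order theory of the reals. If $\eta_1=0$, then $\eta^*>\eta_1$ is equivalent to $\eta^*>0$. A decision procedure for $\eta^*>\eta_1$ would thus give one for $\eta^*>0$.

(b) We use the clause-sampling construction of Papadimitriou and Tsitsiklis (1987). Take a formula in conjunctive normal form with $n$ variables and $m$ clauses. The blind system selects a clause uniformly and reads $a_0,\dots,a_{n-1}$ as an assignment. At age $n$ it pays $1/(2m)$ if the clause is satisfied and $1/(2m)-1$ otherwise. It pays nothing at other ages.

Take $\delta=1/(8n)$. Then $D_n(1-\delta)^{n+1}\ge1/2$, $\sum_tD_t\le8n$, and $\mathrm{sp}(f)=O(n^2)$. By (15), $\eta^*\ge1/(4m(8n+2))$ if the formula is satisfiable, and $\eta^*\le0$ otherwise. An inverse-polynomial value of $\varepsilon$ separates the two cases. ∎

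## 7. Conclusion

In an irreducible two-level MDP with resets, control of the sojourn times makes upper-level memory useful and makes the exact problem undecidable. Approximate control nevertheless retains the two attractive features of the uncontrolled case: it decomposes by modes, and it needs no assumption on time scales. The worst-case loss with $k$ memory states has exact order $1/\sqrt{k}$, and clocks that only move forward attain this order.

The lower level enters Proposition 3.2 only through a bounded sequence of expected rewards, so that proposition does not depend on the lower level being finite. The constants in Theorems 2.4 and 2.5 are far apart, and the best constant remains open. We have also not treated resets that depend on the previous mode.
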